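# The Exact Logarithmic Price of Online Release under Sequence Information Privacy

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sequence Information Privacy (SIP), introduced by Jiang, Li and Tandon, bounds the posterior-to-prior ratio of a whole data stream that is released instantaneously or in batches. Their experiments favor large batches. However, their mechanisms split the budget in advance, so the benefit of waiting is mixed with the cost of splitting. We ask how much budget waiting itself saves. For a memoryless stream of length $T$, batch size $w$ and a regular distortion level $D$, we prove that the least SIP budget is
$$TR(D)+\tfrac12\log w+\kappa\log(T/w)+O(\log\log T).$$
Here $R(D)$ is the rate-distortion function, and $\kappa\ge\frac12$ is given by a single-letter formula. We have $\kappa=\frac12$ exactly when the source achieves the capacity of its own optimal test channel, and $\kappa$ can be arbitrarily large. Local differential privacy (LDP) for the whole sequence needs $\log T+O(\log\log T)$ more budget. In contrast, splitting the budget in advance wastes $\Omega((T/w)\log 2w)$.

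## I. Introduction

A device that publishes a private stream must decide how long to buffer its data. Immediate release is what real-time services need, while a buffer lets the mechanism see more data before it commits to an output. Jiang, Li and Tandon [1] formalized both settings under SIP. They assign a budget to each symbol or batch, design each release separately, and add up the budgets by composition. In their experiments, utility improves with the batch size.

Two effects could explain this improvement. A large batch lets many symbols share one budget, and it also gives the mechanism lookahead. Only the second effect requires delay, because an instantaneous mechanism could carry unused budget forward. This leads to the following question.

*If only the SIP guarantee for the whole stream is imposed, how does the least budget depend on the batch size?*

We answer it for memoryless streams. For such streams lookahead has no value when leakage is measured by mutual information. Any value it has under SIP therefore comes from the worst-case nature of the guarantee. The contributions are as follows.

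- We determine the least budget up to $O(\log\log T)$, uniformly in the batch size. Averaged over scales, each doubling of $w$ saves $(\kappa-\frac12)\log 2$ nats. The lower bound covers all mechanisms, with arbitrary memory.
- We construct a matching mechanism. It steers the realized leakage toward the budget, treating the public and private parts of the deviation differently. A filter with a hidden stopping time then makes the guarantee hold on every path.
- We compare notions and accounting methods. The optimal LDP and SIP budgets differ by an additive $\log T$ to leading order, although the generic conversion in [1] loses a factor of two. Optimizing the releases separately is not equivalent to optimizing the stream, as the conclusion of [1] suggests. For fixed $w$ it loses a linear term.

## II. System and Threat Model

### A. System Setup

The stream $X^T=(X_1,\dots,X_T)$ is i.i.d. with a fully supported law $P$ on a finite set $\mathcal X$. Outputs lie in a finite set $\mathcal Y$. The batch size $w$ divides $T$, and $\tau=T/w$. Logarithms are natural.

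**Batched release:** A mechanism $M(y^T|x^T)$ is *$w$-batched* if, for every $l$, the law of $Y^{lw}$ given $x^T$ depends only on $x^{lw}$.

**Instantaneous release:** This is the case $w=1$. The case $w=T$ is offline release.

Utility is measured by a function $d:\mathcal X\times\mathcal Y\to[0,\infty)$. A mechanism *meets distortion $D$* if $E\sum_t d(X_t,Y_t)\le TD$.

**Assumption 1 (regular distortion level).** There are $\lambda>0$ and a fully supported law $Q$ on $\mathcal Y$ such that the channel
$$W(y|x)=\frac{Q(y)e^{-\lambda d(x,y)}}{\sum_{y'}Q(y')e^{-\lambda d(x,y')}},$$
with input $P$, has output law $Q$ and expected distortion $D$. The matrix $[e^{-\lambda d(x,y)}]$ has rank $|\mathcal Y|\ge2$.

Then $W$ is the optimal test channel of rate-distortion theory. We write $\pi(x,y)=P(x)W(y|x)=Q(y)V(x|y)$, and $R=R(D)$ for the mutual information of $\pi$. For Hamming distortion, the assumption holds whenever $0<D<(|\mathcal X|-1)\min_xP(x)$. Constants $C$ and those in $O(\cdot)$ depend only on $(P,d,D)$, and $T$ is assumed large.

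### B. Adversary Model

As in [1], the adversary knows the source law and the mechanism, observes all outputs, and forms the Bayesian posterior. It does not see the internal state or the randomness of the mechanism.

## III. Privacy Definitions and Comparison with Existing Work

### A. Sequence-Level Leakage

Let $M(y^T)$ denote the output law.

**Definition 1 ([1]).** A mechanism is $\epsilon$-SIP if
$$e^{-\epsilon}\le \frac{\Pr(x^T|y^T)}{\Pr(x^T)}=\frac{M(y^T|x^T)}{M(y^T)}\le e^\epsilon$$
for all inputs and all possible outputs. It is $\epsilon$-LDP if $M(y^T|x^T)\le e^\epsilon M(y^T|\tilde x^T)$ for all $x^T,\tilde x^T,y^T$.

**Definition 2.** $\epsilon_w^{\rm SIP}$ and $\epsilon_w^{\rm LDP}$ are the least such budgets among $w$-batched mechanisms that meet distortion $D$.

Our first result takes the place of composition. It holds for any source law, including laws with memory.

**Theorem 1 (hidden-stop filter).** Let $M$ be $w$-batched, with $M(y_t|x^T,y^{t-1})\ge\alpha>0$ throughout. Let $\hat Q$ be a fully supported law on $\mathcal Y^T$, and put $\ell_t=\log[M(Y^t|X^T)/\hat Q(Y^t)]$. For every $\epsilon\ge\log T$ there is a $w$-batched mechanism that is both $\epsilon$-SIP and $(\epsilon+\log T)$-LDP, and that can be coupled with $M$ as follows.

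Outside an independent event of probability $1/T$, the two mechanisms release the same first $\sigma'$ symbols, where either $\sigma'=T$ or
$$\ell_{\sigma'}>\epsilon-\log(1/\alpha)-\Xi .$$
The random variable $\Xi\ge0$ satisfies $E\,\Xi\le1$.

*Proof.* We define a mechanism $M'$ and its output law $q$ recursively. Put $i_t=\log[M'(y^t|x^T)/q(y^t)]$. Call a history *active* at step $t$ if $i_s\le\epsilon-\log(1/\alpha)$ for all $s<t$. Under the law already constructed, let
$$q_t(\cdot)=E\big[M(\cdot|X^T,y^{t-1})\,\big|\,y^{t-1},\ \text{active}\big],$$
and take $q_t$ uniform if the conditioning event is null. Active histories use $M$, and inactive histories use $q_t$.

Then $q_t$ is the true law of the next output given $y^{t-1}$, and $q_t\ge\alpha$. So $i_t$ rises by at most $\log(1/\alpha)$ at an active step and is unchanged at an inactive step. Hence $i_T\le\epsilon$. The construction never uses a future batch.

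Couple $M'$ with $M$ during its $\sigma'$ active steps. Let $\Xi=\max_{0\le t\le T}\log[\hat Q(y^t)/q(y^t)]$, evaluated on the output of $M'$. The ratio is a nonnegative martingale of mean one, so $\Pr(\Xi>s)\le e^{-s}$. Also $i_{\sigma'}\le\ell_{\sigma'}+\Xi$, which gives the stated inequality.

Finally use $(1-1/T)M'+q/T$. This mechanism has output law $q$, and its ratio to $q$ lies in $[1/T,e^\epsilon]$. ∎

### B. Comparison with Existing Results

**Offline coding:** Optimal block source codes exceed $TR$ by about $\frac12\log T$ [2], [3]. Recent work gives exact logarithmic coefficients for general alphabets [4] and for channel simulation [5]. Elkayam and Feder [6] tightly relate block codes to channels with $M\le e^\epsilon\hat Q$ for some law $\hat Q$, that is, with maximal leakage [7] at most $\epsilon$. The maximal-leakage version of our endpoint $w=T$ is therefore essentially known. All these encoders see the whole input. To our knowledge, the online coefficient $\kappa$ and the dependence on $w$ are new.

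**Local differential privacy:** Conversions between LDP and bounds on the posterior-to-prior ratio appear in [1], [8]. They concern a fixed mechanism, whereas we compare optimal ones. Correlated randomized response is known to beat linear composition under pure LDP [9], and it can run online by precomputing its noise [10]. In our setting the leakage also depends on the data, so the correction must use feedback.

**Privacy filters:** Filters were introduced in [11]. Data-dependent filters appear in [12], and filters based on realized loss in [13], [14]. Theorem 1 builds on these ideas. Its particular feature is that stopped histories imitate the average active history, which freezes the SIP ratio.

**Control:** Spreading the remaining budget over the remaining time is a standard idea for online knapsack problems, where the regret is logarithmic [15], [16]. Our public estimate is a Kalman-type filter, as in information-constrained linear-quadratic control [17]. Our converse decomposes one relative entropy in both directions of time, an idea used for diffusions by Föllmer [18].

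**Table I. Least budget in excess of $TR(D)$.**

| Requirement | Excess |
|---|---|
| Mutual information | $0$ |
| SIP | $\frac12\log w+\kappa\log(T/w)+O(\log\log T)$ |
| LDP | $\frac12\log w+\kappa\log(T/w)+\log T+O(\log\log T)$ |
| SIP through preassigned batch budgets | $\Omega((T/w)\log 2w)$ |

## IV. Utility-Privacy Tradeoff for Instantaneous Release

### A. Problem Formulation

Let $\mathcal H$ be the space of functions on $\mathcal X\times\mathcal Y$ with mean zero under $\pi$. Give it the inner product $\langle g,g'\rangle=E_\pi[gg']$ and norm $|g|$. Let $\Pi_X$ and $\Pi_Y$ be the conditional expectations given $X$ and given $Y$. Define
$$N=\mathrm{Id}-\Pi_Y,\qquad \mathcal A=\ker\Pi_X,\qquad f(x,y)=\log\frac{W(y|x)}{Q(y)}-R,\qquad f_{\mathcal A}=f-\Pi_Xf .$$
The space $\mathcal A$ consists of the admissible perturbations: $W(1-u)$ is a channel for every small $u\in\mathcal A$.

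The function $f+\lambda(d-D)$ depends only on $x$ and has mean zero. Hence, with $S=\sum_{t\le T}f(X_t,Y_t)$,
$$\text{a mechanism meets distortion }D\iff ES\ge0. \tag{1}$$

Put $p(c)=|c|^2-|N(f-c)|^2$, and define
$$\gamma=\min\{|Na|^2:\ a\in\mathcal A,\ \langle f,a\rangle=1\}, \tag{2}$$
$$\kappa=\frac12\min_{c\in\mathcal A,\ p(c)>0}\left\{\frac{|c|^2}{p(c)}+\gamma\,|\Pi_Y(f-c)|^2\right\}. \tag{3}$$

**Theorem 2.** For instantaneous release,
$$\kappa\log T-C\log\log T\le\epsilon_1^{\rm SIP}-TR\le\kappa\log T+C .$$

This is the case $w=1$ of Theorem 3 below.

### B. Paced Randomized Response

Fix minimizers $a$ and $c$ of (2) and (3). Set
$$p=p(c),\qquad b=c/p,\qquad k=\Pi_Y(f-c).$$
The mechanism tracks the deviation $J$ of the realized leakage from its schedule. It writes $J=m+r$, where $m$ can be computed from the outputs and $r$ is the private remainder. A correction driven by $r$ reveals information about $r$, while a correction driven by $m$ can be anticipated by the adversary. The two parts therefore receive different corrections.

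**Algorithm 1.** The parameters are a slack $\Delta\ge0$ and a small constant $\eta>0$. Start with $J=-\Delta$ and $m=0$. At step $t$, put $n=T-t+1$, $r=J-m$ and $\zeta=(m,r)$.

1. Set $v=(m/n)\Pi_Ya$ if $|m|\le\eta n$, and $v=0$ otherwise. Put $\hat Q_t=Q(1-v)$.
2. Call the step *live* if $|\zeta|\le\eta n$ and all earlier steps were live.
3. If the step is live, set $u=(ma+rb)/n$ and release $Y_t\sim W(\cdot|X_t)(1-u(X_t,\cdot))$. Then add $f+\log\frac{1-u}{1-v}$, evaluated at $(X_t,Y_t)$, to $J$.
4. If the step is not live, release $Y_t\sim\hat Q_t$.
5. Update $m\leftarrow m+k(Y_t)-(1-\langle k,a\rangle)m/n$.

Since $\hat Q_t$ depends only on past outputs, $\hat Q=\prod_t\hat Q_t$ is a law on $\mathcal Y^T$. Applying Theorem 1 with this $\hat Q$ gives the SIP mechanism.

### C. When Waiting Helps

**Proposition 1.** The minima in (2) and (3) are attained, and
$$\max\{1,\gamma|f|^2\}\le2\kappa\le|f|^2/|f_{\mathcal A}|^2. \tag{4}$$
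Moreover, $\kappa=\frac12$ if and only if $P$ is a capacity-achieving input law for $W$.

The proof is in Appendix A.

## V. Utility-Privacy Tradeoff for Batched Release

Put $\Delta^*=\frac12\log w+\kappa\log(T/w)$.

**Theorem 3.** Uniformly over all batch sizes $w$,
$$-C\log\log T\le\epsilon_w^{\rm SIP}-TR-\Delta^*\le C,$$
$$-C\log\log T\le\epsilon_w^{\rm LDP}-TR-\Delta^*-\log T\le C .$$
A single mechanism attains both upper bounds. The first line also holds with maximal leakage in place of SIP.

The mechanism uses lookahead only in the last batch, and there it uses only the symbol counts.

**Algorithm 2.** Run Algorithm 1 for $t\le T-w$. For $t>T-w$, define
$$G(x)=\#\{j\ge t:X_j=x\}-nP(x),\qquad J'=J+\sum_xG(x)\,\Pi_Xf(x).$$
Apply steps 2–4 of Algorithm 1 with
$$\zeta=(J',G),\qquad v=0,\qquad \hat Q_t=Q,\qquad u=\frac{J'f_{\mathcal A}}{n|f_{\mathcal A}|^2}.$$

Appendices B, C and D prove Theorem 3.

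We next consider the accounting used in [1]. There, the *batched information leakage* of batch $l$ is the maximum of
$$\big|\log[\Pr(x^{lw}|y^{lw})/\Pr(x^{lw}|y^{(l-1)w})]\big|.$$
If it is at most $\epsilon_l$ for every $l$ and every history, composition certifies the SIP budget $\sum_l\epsilon_l$.

**Proposition 2.** If such a mechanism meets distortion $D$, then
$$\sum_l\epsilon_l\ge TR+C^{-1}(T/w)\log2w .$$

The proof is in Appendix D. For any fixed $w$ and large $T$, paced instantaneous release thus needs less budget than any $w$-batched mechanism certified in this way.

## VI. Numerical Illustration

Consider Hamming distortion in the range given after Assumption 1. Then
$$\lambda=\log\frac{(|\mathcal X|-1)(1-D)}{D},\qquad f=-\log P(x)-H(P)-\lambda(d-D).$$
The function $d-D$ lies in $\operatorname{ran}N$, so $\langle f,g\rangle=-\lambda\langle d-D,Ng\rangle$ for $g\in\mathcal A$. The map $N:\mathcal A\to\operatorname{ran}N$ is an injection between spaces of equal dimension. Therefore $\gamma=1/(\lambda^2D(1-D))$. Evaluating (3) and (4) for binary streams gives the following rounded values.

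| $P(1)$ | $D$ | Lower bound | $\kappa$ | Upper bound |
|---|---|---|---|---|
| 0.5 | any in $(0,0.5)$ | 0.50 | 0.50 | 0.50 |
| 0.25 | 0.1 | 0.50 | 0.55 | 0.55 |
| 0.1 | 0.01 | 1.15 | 1.20 | 1.24 |

As $D\to0$ we have $|f_{\mathcal A}|^2\sim\lambda^2D$ and $|f|^2\to\operatorname{Var}[\log P(X)]$. For every nonuniform $P$, (4) then gives
$$\kappa\sim\frac{\operatorname{Var}[\log P(X)]}{2D\log^2(1/D)}\longrightarrow\infty .$$
The offline coefficient remains $\frac12$. So waiting matters most when a skewed stream must be released accurately.

## VII. Conclusion and Future Work

For regular memoryless streams, lookahead saves only a logarithmic amount of SIP budget, and (3) determines its coefficient. Using SIP in place of LDP saves $\log T$ to leading order. Sharing the budget across time saves a linear amount and requires no delay.

Three problems remain open. First, Theorem 3 does not cover correlated streams or distortion levels that violate Assumption 1. Second, our bounds differ by $O(\log\log T)$. Third, the filter of Theorem 1 needs exact posterior averages, and we give no efficient way to compute them. The LDP upper bound does not need the filter and is attained with a constant number of arithmetic operations per symbol.

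## Appendix A. Proof of Proposition 1

Assumption 1 makes the vectors $V(\cdot|y)$ linearly independent. This has two consequences.

- **(F1)** The map $q\mapsto qV$ is injective, so no nonzero function of $y$ alone lies in $\mathcal A$. Hence $|g|\le C\max\{|\Pi_Xg|,|Ng|\}$ on $\mathcal H$, and $\mathcal H=\operatorname{ran}\Pi_X+\operatorname{ran}N$.
- **(F2)** No $V(\cdot|y)$ equals $P=QV$. Hence $R>0$ and $\operatorname{Var}(f|Y=y)>0$ for every $y$. In particular $Nf\ne0$. Also $f_{\mathcal A}\ne0$, since otherwise $W(\cdot|x)=Q$ for all $x$.

Thus (2) is attained and $\gamma>0$. Its optimality condition and its definition give
$$\langle Na,g\rangle=\gamma\langle f,g\rangle,\qquad |Ng|^2\ge\gamma\langle f,g\rangle^2\qquad(g\in\mathcal A). \tag{5}$$

We have $p(g)=2\langle f,g\rangle-|f|^2+|\Pi_Y(f-g)|^2$. So large multiples of $f_{\mathcal A}$ are feasible in (3). On a sublevel set of (3), $\Pi_Y(f-g)$ is bounded and $|g|^2\le Cp(g)\le C'(1+|g|)$, so $g$ is bounded. On this set $p(g)$ stays away from zero, because $p(g)\to0$ would force $g\to0$, whereas $p(0)=-|Nf|^2<0$. Sublevel sets are therefore compact, and (3) is attained.

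Put $b'=N(c-f)/p$. For $g\in\mathcal A$, let $U(g,s)=s-2\langle f,g\rangle+|f|^2$ and
$$\Phi_1=\frac{|g|^2}s+\gamma U,\qquad \Phi_2=1+\frac{|N(g-f)|^2}s+\gamma U,$$
$$\Lambda_1=2\langle b,g\rangle-s|b|^2+\gamma U,\qquad \Lambda_2=1+2\langle b',g-f\rangle-s|b'|^2+\gamma U .$$

**Lemma 1.** We have $\max(\Phi_1,\Phi_2)\ge2\kappa$ on $\mathcal A\times(0,\infty)$, and $\max(\Lambda_1,\Lambda_2)\ge2\kappa$ on $\mathcal A\times\mathbb R$.

*Proof.* Note that $s(\Phi_1-\Phi_2)=p(g)-s$. On the surface $s=p(g)$, both functions equal the expression in braces in (3). It suffices to reach this surface without increasing the larger function.

If $p(g)>s$, move along $(tg,ts)$ with $t$ decreasing from $1$. By (5),
$$\Phi_1-\gamma|f|^2\ge\gamma(\langle f,g\rangle-s)^2/s\ge0 .$$
The left side is homogeneous of degree one, so $\Phi_1$ does not increase. The path meets the surface because $p(0)<0$.

If $p(g)<s$, move along $(g+ta,s+t)$ with $t$ increasing from $0$. The term $\gamma U$ falls by $\gamma t$. By subadditivity of $(z,s)\mapsto|z|^2/s$, the quotient in $\Phi_2$ rises by at most $t|Na|^2=\gamma t$. The path meets the surface because $p(g+ta)-s-t\ge t-\text{const}$.

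Finally, $\Lambda_i$ is the tangent plane of $\Phi_i$ at $(c,p)$, where $\Phi_1=\Phi_2=2\kappa$. If both planes were below $2\kappa$ at some point, a small step from $(c,p)$ toward it would put both $\Phi_i$ below $2\kappa$. This contradicts the first claim. ∎

The lower bounds in (4) follow from $p\le|c|^2$ and $\Phi_1\ge\gamma|f|^2$. For the upper bound, take $s=|f|^2$ and $g=sf_{\mathcal A}/|f_{\mathcal A}|^2$. Then $U=0$ and $\Phi_2\le\Phi_1=|f|^2/|f_{\mathcal A}|^2$.

By (3), $2\kappa=1$ holds exactly when $N(f-c)=\Pi_Y(f-c)=0$ for some $c\in\mathcal A$, that is, when $\Pi_Xf=0$. Now $\Pi_Xf(x)=\mathrm{KL}(W(\cdot|x)\|Q)-R$. Its vanishing is the Kuhn–Tucker condition for the fully supported law $P$ to achieve the capacity of $W$. ∎

## Appendix B. Upper Bounds in Theorem 3

In this appendix $n$ counts the remaining steps, so it decreases with time.

**Lemma 2.** Let $\zeta_n$, for $n=n_1,\dots,n_0$, be an adapted vector process. Let $\Omega_{n_1+1}$ be an initial event with $E[|\zeta_{n_1}|^6;\Omega_{n_1+1}]\le Cn_1^3$. For $n>n_0$ put $\Omega_n=\Omega_{n+1}\cap\{|\zeta_n|\le\eta n\}$.

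Suppose that on $\Omega_n$ the increment $\delta=\zeta_{n-1}-\zeta_n$ satisfies $|\delta|\le C$ and, conditionally on the past,
$$E\delta=-B\zeta_n/n+O(|\zeta_n|^2/n^2),\qquad E\delta\delta^\top=\Gamma+O(|\zeta_n|/n).$$
Here $B$ is triangular with diagonal entries greater than $\frac12$. Let $\Sigma$ solve $B\Sigma+\Sigma B^\top-\Sigma=\Gamma$. If $\eta$ is a small enough constant, then:

1. $E[|\zeta_n|^6;\Omega_{n+1}]=O((n+1)^3)$.
2. $\sum_{n>n_0}n\Pr(\Omega_{n+1}\setminus\Omega_n)=O(1)$.
3. $\sum_{n>n_0}n^{-2}E[\zeta_n\zeta_n^\top;\Omega_n]=\Sigma\sum_{n>n_0}\Pr(\Omega_n)/n+O(1)$.

*Proof.* Rescaling the coordinates gives an equivalent Euclidean norm in which $\langle B\zeta,\zeta\rangle\ge(\frac12+\rho)|\zeta|^2$ for some $\rho>0$. In this norm, Taylor's formula gives on $\Omega_n$
$$E\big[|\zeta_{n-1}|^6\,\big|\,\text{past}\big]\le\Big(1-\frac{3+6\rho-C\eta}n\Big)|\zeta_n|^6+C(|\zeta_n|^4+1)\le\Big(1-\frac{3+\rho}n\Big)_+|\zeta_n|^6+C'n^2 .$$
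The second step uses Young's inequality and the smallness of $\eta$. Since $(1-\frac{3+\rho}n)(n+1)^3\le n^3-\rho n^2$, induction gives claim 1. Markov's inequality then gives $\Pr(\Omega_{n+1}\setminus\Omega_n)=O(n^{-3})$, which proves claim 2.

Put $\Sigma_n=n^{-1}E[\zeta_n\zeta_n^\top;\Omega_n]$. By claim 1 these matrices are bounded, and $E[|\zeta_{n-1}|^2;\Omega_n\setminus\Omega_{n-1}]=O(1/n)$. Expanding one step, for $n>n_0+1$, gives
$$(n-1)(\Sigma_n-\Sigma_{n-1})=B\Sigma_n+\Sigma_nB^\top-\Sigma_n-\Gamma\Pr(\Omega_n)+O(n^{-1/2}).$$
Divide by $n-1$ and sum. The left side telescopes, and the errors are summable. The map $\Sigma\mapsto B\Sigma+\Sigma B^\top-\Sigma$ has positive eigenvalues $B_{ii}+B_{jj}-1$, so it is invertible. This gives claim 3. ∎

We now analyze Algorithm 2 with $0\le\Delta\le\sqrt T$. Take $\eta$ so small that $|u|,|v|\le\frac12$ pointwise. All output probabilities are then at least a constant $\alpha>0$. Call $\log\frac{1-u}{1-v}$ the *cost* of a live step.

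**Before the last batch.** At a live step, $(X_t,Y_t)$ has conditional law $\pi(1-u)$. So any $g\in\mathcal H$ has conditional mean $-\langle g,u\rangle$. The conditional expected cost is
$$\mathrm{KL}\big(\pi(1-u)\,\|\,\pi(1-v)\big)=\frac{|mNa+rb|^2}{2n^2}+O(|\zeta|^3/n^3).$$
The increments of $\zeta=(m,r)$ have the form required in Lemma 2, with
$$B=\begin{pmatrix}1&\langle k,b\rangle\\0&\langle f-k,b\rangle\end{pmatrix},\qquad \Gamma=\text{the Gram matrix of }(k,\,f-k).$$
Since $f-k-c=N(f-c)$, we have
$$\langle k,f-k\rangle=\langle k,c\rangle,\qquad p=2\langle f-k,c\rangle-|f-k|^2 .$$
The second identity shows that $B_{22}=\frac12+|f-k|^2/(2p)$, which exceeds $\frac12$ because $Nf\neq0$. The two identities also show that $\Sigma=\operatorname{diag}(|k|^2,p)$. By Lemma 2, the total expected cost of this phase is at most
$$\tfrac12\big(\gamma|k|^2+p|b|^2\big)\log(T/w)+O(1)=\kappa\log(T/w)+O(1).$$

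**The last batch.** Add the symbol counts of this batch to the filtration, but not the order of its symbols. The outputs so far depend on the unread symbols only through their counts. So $X_t$ has conditional law $P+G/n$.

The increment of $G$ is $P$ minus the indicator of $X_t$, with conditional mean $-G/n$. The increment of $J'$ is $f_{\mathcal A}+\log(1-u)$, with conditional mean $-J'/n+O(|\zeta|^2/n^2)$. Lemma 2 therefore applies with $B=\mathrm{Id}$ and $\Sigma_{11}=\Gamma_{11}=|f_{\mathcal A}|^2$. Its initial moment condition follows from claim 1 for the first phase and from $E|G|^6=O(w^3)$.

The conditional expected cost of a step is $J'^2/(2n^2|f_{\mathcal A}|^2)+O(|\zeta|^3/n^3)$. The total for this phase is thus at most $\frac12\log w+O(1)$.

**Distortion.** Let $\sigma$ be the number of live steps, and let $J_t$ be the value of $J$ after step $t$. Claim 2 gives $E(T-\sigma)=O(1)$, and the liveness condition gives $|J_\sigma|\le C(T-\sigma+1)$. The sum $\sum_{t\le\sigma}f(X_t,Y_t)$ equals $\Delta+J_\sigma$ minus the total cost. Hence
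$$ES\ge\Delta-\Delta^*-O(1). \tag{6}$$

**Privacy.** For $t\le\sigma$ we have $\ell_t=tR+\Delta+J_t$. For $t<\sigma$ and small $\eta$, we have $|J_t|\le R(T-t)/2$, and so
$$\ell_t\le TR+\Delta-R(T-t)/2 .$$
Apply Theorem 1 with $\epsilon=TR+\Delta+\log(1/\alpha)$. If $\sigma'<\sigma$, the last display forces $T-\sigma'\le2\Xi/R$. So $E(T-\sigma')=O(1)$, and the filtered mechanism changes $O(1)$ symbols in expectation. It therefore still satisfies (6). Taking $\Delta=\Delta^*+C$ and using (1) proves both upper bounds.

For LDP alone, note that $\ell_T=\ell_\sigma\le TR+\Delta+C$. So the unfiltered mixture $(1-1/T)M+\hat Q/T$ suffices. ∎

## Appendix C. The SIP Lower Bound in Theorem 3

Let $L=\log T$. Suppose that a $w$-batched mechanism meets distortion $D$ and satisfies
$$M(y^T|x^T)\le e^{TR+\Delta}\hat Q(y^T) \tag{7}$$
for some law $\hat Q$. A SIP budget of $TR+\Delta$ implies (7). We prove that $\Delta\ge\Delta^*-O(\log L)$. We may assume $\Delta\le(\kappa+1)L$.

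The proof bounds one divergence $K\le\Delta$ in two ways, forward and backward in time, and combines the bounds with Lemma 1. We repeatedly use the Donsker–Varadhan inequality
$$\mathrm{KL}(\mu\|\nu)\ge E_\mu\phi-\log E_\nu e^\phi. \tag{DV}$$

### Step 1. Two decompositions

Let $K=E\log[\Pr(X^T|Y^T)/\prod_tV(X_t|Y_t)]\ge0$. Then $I(X^T;Y^T)=K+TR+ES$, and (7) bounds this by $TR+\Delta$. Also $e^{S+TR}=\prod_tV(X_t|Y_t)/P(X_t)$, whose expectation is at most $e^{TR+\Delta}$ by (7). Thus
$$K+ES\le\Delta,\qquad Ee^S\le e^\Delta. \tag{8}$$
By Jensen's inequality, $ES^+\le\log(1+e^\Delta)$. Since $ES\ge0$, we get
$$K\le\Delta,\qquad E|S|\le2\Delta+2=O(L). \tag{9}$$
Put $\hat S=\lfloor LS\rfloor/L$. The integer $L\hat S$ has mean absolute value $O(L^2)$, so $H(\hat S)=O(\log L)$.

Number the batches $n=\tau,\dots,1$, so that batch $1$ is the last. Let $\mathcal F_n$ be generated by the inputs and outputs before batch $n$, and $\mathcal G_n$ by those outputs alone.

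*Forward decomposition.* Let $\mu_n$ be the law of the inputs and outputs of batch $n$ given $\mathcal F_n$. Its input marginal is $P^w$, because the mechanism is $w$-batched. Let $\nu_n$ draw the output batch from its true law given $\mathcal G_n$, and then draw the inputs independently through $V$. The chain rule gives
$$K=\sum_nK_n,\qquad K_n=E\,\mathrm{KL}(\mu_n\|\nu_n).$$

*Backward decomposition.* Condition the inputs of batch $n$ on $Y^T$, on $\hat S$, and on all later inputs. Let $K'_n$ be the expected divergence of this conditional law from $\prod_tV(\cdot|Y_t)$. The chain rule gives
$$\sum_nK_n'=K+H(\hat S|Y^T)\le K+O(\log L).$$

By (F2) and the Berry–Esseen theorem, under $\prod_tV(\cdot|y_t)$ a sum of $j$ terms $f(X_t,y_t)$ lies in a given unit interval with probability at most $C/\sqrt j$. A law that confines the sum to such an interval therefore has divergence at least $\frac12\log j-C$.

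Given $Y^T$, $\hat S$ and all other inputs, the sum over any set of positions is confined in this way. Apply this first to the last batch, where conditioning on $\hat S$ adds at most $H(\hat S)$ to the divergence. Then apply it to the union of the batches $n>\tau/2$. We obtain
$$K_1\ge\tfrac12\log w-O(\log L),\qquad \sum_{n>\tau/2}K'_n\ge\tfrac12\log T-O(1). \tag{10}$$

Let $\mathcal I=\{n:L<n\le\tau/2\}$ and $h=\sum_{n\in\mathcal I}1/n=\log\tau+O(\log L)$. If $\mathcal I$ is empty, the first bound in (10) finishes the proof. Assume from now on that it is not empty.

### Step 2. One batch

Define the random vector $\xi_n\in\mathcal H$ by
$$\langle g,\xi_n\rangle=w^{-1/2}\sum_{t\in\text{batch }n}g(X_t,Y_t)\qquad(g\in\mathcal H).$$
Let $\tilde\xi_n=\xi_n\mathbf 1\{|\Pi_Y\xi_n|\le L,\ |N\xi_n|\le L\}$. Put $\delta_n=\mathrm{KL}(\mu_n\|\nu_n)+T^{-2}$, so that $\sum_nE\delta_n=O(L)$.

**Lemma 3.**

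1. $E_{\mu_n}|\xi_n|^2\le C(1+\delta_n)$ and $E_{\mu_n}|\xi_n-\tilde\xi_n|^2\le C\delta_n$.
2. $E_{\mu_n}\xi_n\in\mathcal A$, $\ |E_{\mu_n}\xi_n|^2\le C\delta_n$, and $E_{\nu_n}N\tilde\xi_n=O(T^{-2})$.
3. Under both $\mu_n$ and $\nu_n$, $\ E[\tilde\xi_n\otimes\tilde\xi_n]=\mathrm{Id}+O(L^2\sqrt{\delta_n})$.

*Proof.* Drop the index $n$. By Hoeffding's lemma, $\Pi_X\xi$ is centered and sub-Gaussian under $\mu$. The same holds for $N\xi$ under $\nu$, conditionally on any output batch. The constants are uniform. Tails beyond a constant multiple of $L$ contribute $e^{-\Omega(L^2)}=O(T^{-2})$.

For claim 1, apply (DV) to $\beta|N\xi|^2$ and to $\beta|N\xi|^2\mathbf 1\{|N\xi|>L/C\}$, with $\beta$ a small constant. Then use $|\xi|\le C\max\{|\Pi_X\xi|,|N\xi|\}$ from (F1), noting that $\xi\ne\tilde\xi$ implies $|\xi|>L$.

For claim 2, the centering of $\Pi_X\xi$ gives $E_\mu\xi\in\mathcal A$. Applying (DV) to linear functions of $N\xi$ gives $|NE_\mu\xi|^2\le C\delta$, and (F1) removes the $N$. The last assertion follows by conditioning on the output batch, which determines $\Pi_Y\xi$.

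For claim 3, we may assume $\delta\le1$, since $|\tilde\xi|^2\le2L^2$. By Pinsker's inequality, the two second moments differ by $O(L^2\sqrt\delta)$. By (F1), it then suffices to check the following two kinds of pairs $g,g'$, each under one of the laws.

If $g,g'\in\operatorname{ran}\Pi_X$, then $E_\mu\langle g,\xi\rangle\langle g',\xi\rangle=\langle g,g'\rangle$. Truncation changes this by $O(\delta)$.

If $g\in\operatorname{ran}N$ and $g'\in\mathcal H$, then
$$E_\nu\big[\langle g,\xi\rangle\langle g',\xi\rangle\,\big|\,\text{outputs}\big]=\frac1w\sum_tE_\pi[gg'|Y_t],$$
which is bounded. Truncation changes its mean by $O(T^{-2}+\nu(|\Pi_Y\xi|>L))$. This is $O(\sqrt\delta)$ by claim 1 and Pinsker's inequality. Let $\bar q$ be the average one-letter output marginal of $\nu$. Comparing the input marginals of $\mu$ and $\nu$ gives $\bar qV=P+O(\sqrt\delta)$. By (F1), $\bar q=Q+O(\sqrt\delta)$. So the mean is $\langle g,g'\rangle+O(\sqrt\delta)$. ∎

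### Step 3. The leakage must be steered

From now on, unmarked sums run over $n\in\mathcal I$. Set $\eta=L^{-3}$, and let $\psi$ clip its argument to $[-\eta,\eta]$. For all batches define
$$\chi_n=\langle f,\xi_n\rangle,\quad s_n=\sum_{j>n}\chi_j,\quad z_n=\psi(s_n/n),\quad m_n=E[z_n|\mathcal G_n],\quad r_n=z_n-m_n .$$
Thus $s_{n-1}=s_n+\chi_n$, $s_0=S/\sqrt w$, and $E[m_nr_n]=0$. Put
$$\bar a=-\sum E[m_n\xi_n],\quad \bar c=-\sum E[r_n\xi_n],\quad \bar m=\sum Em_n^2,\quad \bar p=\sum Er_n^2 .$$
Let $Z=\bar m+\bar p=\sum Ez_n^2$. By Lemma 3, $\bar a,\bar c\in\mathcal A$.

Define the good event $\mathcal E_n=\{n>L^9,\ |z_n|\le\eta/2,\ \xi_n=\tilde\xi_n\}$ and the potential
$$\Psi_n(s)=\max_{|z|\le\eta}(zs-nz^2/2)\in[0,\eta|s|].$$
We claim that
$$\Psi_{n-1}(s_{n-1})\ge\Psi_n(s_n)+z_n\chi_n+\frac{z_n^2}2+\mathbf 1_{\mathcal E_n}\frac{(z_n+\chi_n)^2}{2n}. \tag{11}$$
Off $\mathcal E_n$, take $z=z_n$ in the maximum on the left. On $\mathcal E_n$, we have $s_n=nz_n$ and $|s_{n-1}|\le\eta(n-1)$. Both potentials are then quadratic, and (11) holds with equality when $2n$ is replaced by $2(n-1)$.

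By (9) and Lemma 3,
$$E\Psi_{\lfloor L\rfloor}(s_{\lfloor L\rfloor})\le\eta\Big(E|s_0|+\sum_{n\le L}E|\chi_n|\Big)=O(\eta L).$$
Sum (11), first without its last term. Claim 2 of Lemma 3 and Cauchy–Schwarz give $Z/2\le O(1)+C\sqrt{ZL}$. Hence $Z=O(L)$.

It follows that
$$\sum\frac{E[|\xi_n|^2;\mathcal E_n^c]}n=O(\log L),\qquad \sum\frac{E[\xi_n\otimes\xi_n;\mathcal E_n]}n=h\,\mathrm{Id}+O(\log L). \tag{12}$$
Indeed, the indices $L<n\le L^9$ contribute $O(\log L)$ to the first sum and to $h$. For $n>L^9$, Markov's inequality gives
$$E[|\xi_n|^2;\mathcal E_n^c]\le CE\delta_n+8L^2\eta^{-2}Ez_n^2 .$$
These bounds sum to $O(L^9)$, so they contribute $O(1)$ after division by $n$. The errors from claim 3 total $\sum_{n>L^9}O(L^2E\sqrt{\delta_n}/n)=O(1)$ by Cauchy–Schwarz. This proves (12).

Now sum (11) in full. The cross terms $\mathbf 1_{\mathcal E_n}z_n\chi_n/n$ total $O(\eta L^2)$. By (12),
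$$2\langle f,\bar a+\bar c\rangle\ge\bar m+\bar p+h|f|^2-O(\log L).$$
Below, $U$, $\Lambda_1$ and $\Lambda_2$ are evaluated at $(\bar c/h,\bar p/h)$. By (5), the last inequality gives
$$2\langle Na,\bar a\rangle-\gamma\bar m\ge h\gamma U-O(\log L). \tag{13}$$

### Step 4. The forward bound

Let $\theta_n=m_nNa+r_nb$. Apply (DV) to $\mu_n$ and $\nu_n$ with $\phi_n=-\langle\theta_n,\tilde\xi_n\rangle$. By claim 1 of Lemma 3,
$$\sum E\phi_n=\langle Na,\bar a\rangle+\langle b,\bar c\rangle+O(\eta L).$$
Since $|\phi_n|\le C\eta L$,
$$\log E_{\nu_n}e^{\phi_n}\le E_{\nu_n}\phi_n+\tfrac12(1+C\eta L)E_{\nu_n}\phi_n^2 .$$

The law $\nu_n$ is $\mathcal G_n$-measurable, and $E[r_n|\mathcal G_n]=0$. So the $r_n$ part of $E_{\nu_n}\phi_n$ has mean zero. The $m_n$ part is $O(T^{-2})$ by claim 2.

By claim 3, $E_{\nu_n}\phi_n^2=|\theta_n|^2(1+O(L^2\sqrt{\delta_n}))$. We have $\sum E|\theta_n|^2=\gamma\bar m+\bar p|b|^2=O(L)$. Since $|\theta_n|\le C\eta$, the errors total $O(\eta L^2\sqrt{ZL})=O(1)$. Therefore
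$$2\sum K_n\ge2\langle Na,\bar a\rangle-\gamma\bar m+2\langle b,\bar c\rangle-\bar p|b|^2-O(1).$$
Use (13), and add the bound on $K_1$ from (10). This gives
$$2K\ge\log w+h\Lambda_1-O(\log L). \tag{14}$$

### Step 5. The backward bound

Let
$$z_n'=\psi\Big(\frac1n\Big(\hat S/\sqrt w-\sum_{j<n}\chi_j\Big)\Big).$$
Both $z'_n$ and $m_n$ are determined by the conditioning that defines $K_n'$. Also $|z_n'-\psi(s_{n-1}/n)|\le1/(Ln)$. Put
$$\theta_n^0=m_nNa+r_nb',\qquad \theta_n'=m_nNa+(z_n'-m_n)b'=\theta_n^0+(z_n'-z_n)b'.$$
Both vectors lie in $\operatorname{ran}N$. Apply (DV) to the divergence defining $K'_n$, with $\phi'_n=-\langle\theta_n',\xi_n\rangle$.

The difference $\psi(s_{n-1}/n)-z_n$ equals $\chi_n/n$ on $\mathcal E_n$, and its absolute value is always at most $|\chi_n|/n$. The rounding errors total $\sum O(E|\xi_n|/(Ln))=O(1)$. So (12) gives
$$\sum E\phi'_n=\langle Na,\bar a\rangle+\langle b',\bar c-hf\rangle+O(\log L).$$

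Under $\prod_tV(\cdot|Y_t)$, the variable $\phi'_n$ is a sum of independent centered terms of size $O(\eta/\sqrt w)$. The logarithm of its exponential moment is therefore at most
$$\frac{1+C\eta}{2w}\sum_{t\in\text{batch }n}E_\pi[(\theta_n')^2|Y_t].$$
Here $E_\pi$ acts on $(x,y)$ with the coefficients of $\theta_n'$ held fixed. Replacing $\theta_n'$ by $\theta_n^0$ changes the total expectation by at most $C\eta\sum E|z_n'-z_n|=O(\eta L)$.

The coefficients of $\theta_n^0$ are $\mathcal F_n$-measurable. Apply claim 2 of Lemma 3 to the function $E_\pi[(\theta_n^0)^2|Y]-|\theta_n^0|^2\in\mathcal H$. It gives
$$E\Big[\frac1w\sum_{t\in\text{batch }n}E_\pi[(\theta_n^0)^2|Y_t]\ \Big|\ \mathcal F_n\Big]=|\theta_n^0|^2\big(1+O(\sqrt{\delta_n})\big).$$
These errors total $O(\eta\sqrt{ZL})=O(1)$, and $\sum E|\theta_n^0|^2=\gamma\bar m+\bar p|b'|^2$. With (13), we obtain
$$2\sum K_n'\ge h(\Lambda_2-1)-O(\log L).$$
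Add the second bound in (10), and use $\log T=\log w+h+O(\log L)$. This gives
$$2K\ge\log w+h\Lambda_2-O(\log L). \tag{15}$$

By Lemma 1, $\max(\Lambda_1,\Lambda_2)\ge2\kappa$. Combining (9), (14) and (15),
$$\Delta\ge K\ge\tfrac12\log w+\kappa h-O(\log L)=\Delta^*-O(\log L).\qquad∎$$

## Appendix D. The LDP Lower Bound and Proposition 2

**LDP lower bound.** Let $M$ be $w$-batched and $\epsilon$-LDP, and let it meet distortion $D$. We may assume $\epsilon\le TR+(\kappa+1)L$. Write $\min_{x^T}M(y^T|x^T)=\omega\hat Q(y^T)$, where $\hat Q$ is a law and $0<\omega\le1$. Then (7) holds with $\Delta=\epsilon+\log\omega-TR\le(\kappa+1)L$.

The joint law dominates $\omega\,(P^T\times\hat Q)$. Under this product law $ES\le-TR$, because $\sum_xP(x)f(x,y)=-\mathrm{KL}(P\|V(\cdot|y))-R$. Hence (9) gives $\omega TR\le E|S|=O(L)$. By Appendix C,
$$\epsilon=TR+\Delta+\log(1/\omega)\ge TR+\Delta^*+\log T-O(\log L).$$
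This completes the proof of Theorem 3. ∎

**Proof of Proposition 2.** Fix a batch $l$ and condition on the earlier outputs. The input batch has law $P^w$. Summing the leakage constraint over the earlier inputs shows that its posterior-to-prior ratio is at most $e^{\epsilon_l}$.

Define $S$ and $K$ for this batch alone, and put $g=\epsilon_l-wR-ES$. The derivation of (8) does not use the distortion constraint. It gives $K\le g$ and $Ee^{S-ES}\le e^g$. Hence $E|S-ES|\le2g+2$, and $\lfloor S-ES\rfloor$ has entropy at most $C\log(2+g)$. The argument for (10) now gives
$$g+C\log(2+g)\ge\tfrac12\log w-C .$$
So $g\ge\frac14\log w$ for all $w$ above a constant.

For each of the finitely many remaining values of $w$, consider $\max\{K,\log Ee^{S-ES}\}$ on the compact set of batch channels. This function is continuous. It is also positive, since $K=0$ makes $S$ nonconstant by (F2). It is therefore bounded away from zero.

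Thus $g\ge C^{-1}\log2w$ in all cases. Average over the earlier outputs, sum over the $T/w$ batches, and apply (1). ∎
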